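# Minimax Regret for Learning Stackelberg Equilibria in Nonparametric Newsvendor Pricing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier sets a wholesale price, and a retailer responds with a retail price and an order quantity. Neither firm knows demand, and both learn from shared data. We determine, up to a logarithmic factor, the minimax sum of their regrets over $T$ rounds, when the supplier's prices are evaluated against an exactly best-responding retailer. If the demand distribution is bounded and $\beta$-Hölder in the price and in $m$ features, the rate is $T^{1-\nu/2}$ with $\nu=\beta/(2\beta+m+1)$, whereas a single firm has rate $T^{1-\nu}$. An optimistic retailer and a randomizing supplier attain this rate from censored sales. For additive demand with known Gaussian noise, $\beta\ge2$ and standard regularity conditions, the exponent is $\max\{(\beta+2)/(2\beta+1),\,2/3\}$. It falls to $(\beta-1)/(2\beta-3)$ if $\beta\ge3$ and the supplier's profit is also strongly concave. The lower bounds hold, for suitable class constants, even when the firms cooperate fully. Each of them is polynomially larger than $\sqrt T$.

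## 1 Introduction

We study how quickly two firms in a supply chain can learn their Stackelberg equilibrium. Liu and Rong [LR24] posed this question for the *Newsvendor pricing game*, in which a supplier (she) sells to a price-setting newsvendor (he). For linear demand they state a supplier regret bound of $O(\sqrt{T\log T})$. Their retailer charges an optimistic estimate of the riskless price, so his regret bound is linear and the equilibrium is approximate. They identify the linear demand model as a limitation and propose adding features.

For a single firm, nonparametric demand learning is well understood. The regret is of order $T^{2/3}$ for monotone demand [KL03], $T^{(\beta+1)/(2\beta+1)}$ for $\beta$-smooth demand [WCS21], and $\sqrt T$ under concavity, up to logarithms. Inventory and censoring are treated in [CWZ24, HLL+26, ZWL26].

Other work on two learning firms takes the retail price as exogenous. Cesa-Bianchi et al. [CCO+22] obtain supplier regret $\tilde O(T^{2/3})$ when the demand density is bounded below. Zhao, Zhu and Haskell [ZZH22] track the orders of a learning retailer. Deligiannis, Scarsini and Venel [DSV26] study Bayesian firms that share censored sales data.

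The supplier's problem differs from that of a single firm. By the envelope theorem, the retailer's order is minus the derivative of his optimal profit with respect to the wholesale price. The data measure that profit, but the supplier is paid according to its derivative. It is known in economics that upstream prices depend on higher derivatives of demand (see [Hin19]). We determine what this costs in regret.

### 1.1 Key Contributions

1. We show that a retailer who is optimistic within shared confidence bounds of total width $W$ allows the supplier to attain regret $O(\sqrt{TW\log T})$. Best responses may be discontinuous and equilibria need not be unique (Theorem 1).
2. We prove that this square-root loss is unavoidable for Hölder and for monotone demand distributions (Theorem 2).
3. In regular Gaussian markets we give an algorithm in which the retailer is greedy after $O(\log T)$ rounds. We prove matching lower bounds, with a phase transition at $\beta=4$ (Theorems 3 and 4).
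4. We show that $\sqrt T$ total regret is impossible even for small Hölder perturbations of a regular linear demand curve (Theorem 4).

| Market class (Section 2.3) | Single firm | Supplier and retailer |
|---|---|---|
| Monotone | $\frac23$ | $\frac56$ |
| Hölder, $m$ features | $\frac{\beta+m+1}{2\beta+m+1}$ | $\frac{3\beta+2m+2}{4\beta+2m+2}$ |
| Regular, $2\le\beta\le4$ | $\le\frac12$ | $\frac{\beta+2}{2\beta+1}$ |
| Regular, $\beta\ge4$ | $\le\frac12$ | $\frac23$ |
| Regular, concave supplier profit, $\beta\ge3$ | $\le\frac12$ | $\frac{\beta-1}{2\beta-3}$ |

*Table 1: Minimax regret exponents. The single firm has a fixed unit cost. The lower bounds require the class constants specified in Theorems 2 and 4.*

## 2 Model Formulation

### 2.1 Rules of the Repeated Game

Each round $t=1,\dots,T$ has four steps.

1. A feature vector $z_t\in[0,1]^m$ is revealed. We allow $m=0$.
2. The supplier posts a wholesale price $a_t$.
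3. The retailer chooses a retail price $p_t$ and an order $b_t$.
4. Demand $d_t$ is drawn from a law depending only on $(p_t,z_t)$. The supplier earns $a_tb_t$, and the retailer earns $p_t\min\{d_t,b_t\}-a_tb_t$.

**Best Response:** We suppress the dependence on $z_t$ and write
$$r(p,b)=p\,\mathbb E\min\{d,b\},\qquad V(a)=\max_{p,b}\{r(p,b)-ab\}.$$
Let $\mathfrak B(a)$ be the largest optimal order. The supplier's objective is $\Pi(a)=a\mathfrak B(a)$. Its maximum is $\Pi^*$, and $a^*$ denotes a maximizer.

**Regret:** The supplier's Stackelberg regret and the retailer's contextual regret are
$$R_A=\mathbb E\sum_t[\Pi^*-\Pi(a_t)],\qquad R_B=\mathbb E\sum_t[V(a_t)-r(p_t,b_t)+a_tb_t].$$
All summands are nonnegative. Those of round $t$ vanish exactly when $a_t$ is a Stackelberg price and the retailer best responds to it. Thus $(R_A+R_B)/T$ is the average gap to equilibrium.

Liu and Rong define the supplier's regret through realized payments, as in $R_A^\circ=\mathbb E\sum_t[\Pi^*-a_tb_t]$, and pass to $R_A$ in their proof. Most of our upper bounds cover both. Our lower bounds do not concern $R_A^\circ$, which a cooperating retailer can reduce by overordering.

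**Joint Policies:** A joint policy chooses $(a_t,p_t,b_t)$ from the entire history, including uncensored demand, and may randomize. All lower bounds apply to joint policies.

### 2.2 Literature Review on Learning Followers

In finite Stackelberg games with noisy rewards, the exact equilibrium cannot be learned uniformly [BJWX21]. Donahue et al. [DIJ+24] show that equilibrium payoffs force linear regret on some player, and they turn to relaxed benchmarks. Pricing games escape these results because the leader can offer a discount. A similar idea converts approximate incentive compatibility into exact incentive compatibility in contract theory [DRT21].

Square-root losses against a no-regret follower appear in [LC24], where the leader knows the utilities, and in [ZMM25] for matrix games. There the loss comes from the follower's freedom to make errors. Our lower bounds are statistical and survive full cooperation. Liu and Ratliff [LRa24] explore through a greedy agent by paying him for individual arms. Our supplier has only one price to work with.

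### 2.3 Market Assumptions

Let $k=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ contains the functions whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$. The algorithms know $T$ and the class parameters. Constants $c,C>0$ do not depend on $T$, which we take to be large.

**General Markets:** Here $a>0$ and $p,b,d\in[0,1]$. Write $Q(y\mid p,z)=\Pr(d>y\mid p,z)$.

- In the class $\mathcal M_{\beta,m}$, with $\beta>0$, every function $Q(y\mid\cdot,\cdot)$ lies in $\mathcal H(\beta,L)$.
- In the class $\mathcal M_\downarrow$, there are no features, and every $Q(y\mid\cdot)$ is nonincreasing and left-continuous.

**Regular Markets:** Here $m=0$, $b\ge0$, and
$$a\in\mathcal A=[a_-,a_+],\qquad p\in\mathcal P=[p_-,p_+],\qquad 0<a_-<a_+<p_-.$$
As in [LR24], demand is observed and equals $\Gamma(p)+\epsilon$ with $\epsilon\sim N(0,\sigma^2)$. The noise level $\sigma>0$ is known, and the curve $\Gamma$ is unknown. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. At retail price $p$, the newsvendor order and its expected profit are
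$$b_\Gamma(p,a)=\Gamma(p)+\sigma\Phi^{-1}(1-a/p),\qquad u(p,a)=(p-a)\Gamma(p)-\sigma p\,\varphi(\Phi^{-1}(a/p)).$$
Fix $\kappa>0$. For $\beta\ge2$, the class $\mathcal R_\beta$ contains the curves $\Gamma\in\mathcal H(\beta,L)$ such that:

1. On $\mathcal P\times\mathcal A$, we have $b_\Gamma>0$, $u_{pp}\le-\kappa$ and $u_{pa}\ge\kappa$.
2. For each $a\in\mathcal A$, the function $u_p(\cdot,a)$ has a zero $P_\Gamma(a)\in\mathcal P$.
3. The equilibrium is interior, in the sense that $\Pi(a_\pm)\le\Pi^*-\kappa$.

For $\beta\ge3$, the subclass $\mathcal C_\beta$ also requires $\Pi''\le-\kappa$. Derivatives of Lipschitz functions are understood almost everywhere.

In a regular market, a single firm with fixed cost $a$ faces a one-dimensional concave bandit. The algorithm of [AFH+11] has regret $\tilde O(\sqrt T)$ and uses $O(\log T)$ distinct prices. Basing each order on the running mean demand at the current price adds $O(\log^2T)$.

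## 3 Online Learning Algorithms

### 3.1 Optimism with a Randomized Wholesale Price

In a general market, $\Pi$ can be discontinuous, and an optimistic estimate of $r$ need not give an optimistic estimate of $\Pi$. We address both problems by randomizing the wholesale price. The following identity is a relative of the one-point gradient estimator of [FKM05].

**Lemma 3.1. Payment Identity:** *Let $\xi$ have density $e^{-|x|}/2$, and let $a=\ell e^{\gamma\xi}$ with $\ell>0$ and $\gamma\in(0,1]$.*

*(a) Let $F(a)=\max_{(p,b)}\{f(p,b)-ab\}$, where $f$ is bounded and nonnegative, the maximum is attained, and $b=0$ is available. For any maximizing order $b_F(a)$,*
$$\mathbb E[a\,b_F(a)]=-\gamma^{-1}\,\mathbb E[\operatorname{sgn}(\xi)F(a)].$$

*(b) In a general market, some $\ell\in(0,1]$ gives $\mathbb E\,\Pi(a)\ge\Pi^*-\gamma(1+\log(1/\gamma))$.*

(Proof in Appendix A.1.)

**Confidence Models:** A confidence model consists of a finite set $\mathcal X$ of pairs $(p,b)$, including one with $b=0$, and functions $\bar r_t,w_t:\mathcal X\to[0,3]$. Both functions are computed from the shared data before $a_t$ is posted. Put $\bar V_t(a)=\max_{\mathcal X}\{\bar r_t(p,b)-ab\}$. Round $t$ is *valid* if
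$$\bar V_t\ge V\qquad\text{and}\qquad\bar r_t\le r+w_t.$$
The model has *width* $W$ if, under any play in $\mathcal X$, all rounds are valid with probability at least $1-1/T$, and $\mathbb E\sum_tw_t(p_t,b_t)\le W$.

**Algorithm 1.** In round $t$:

1. For each $a$, let $(\bar p_t(a),\bar b_t(a))$ attain $\bar V_t(a)$, with a fixed rule for ties. Let $\omega_t(a)$ be the value of $w_t$ at this pair.
2. The supplier chooses a list price $\ell_t\in(0,1]$ that maximizes, to within $\gamma$,
$$U_t(\ell)=\mathbb E_\xi\big[a\,\bar b_t(a)+\omega_t(a)/\gamma\big],\qquad a=\ell e^{\gamma\xi}.$$
3. She draws a fresh $\xi_t$ and posts $a_t=\ell_te^{\gamma\xi_t}$.
4. The retailer plays his optimistic best response $(\bar p_t(a_t),\bar b_t(a_t))$.

**Theorem 1. Square-Root Reduction:** *In a general market with a confidence model of width $W$, Algorithm 1 satisfies*
$$R_B\le W+4,\qquad\max\{R_A,R_A^\circ\}\le T\gamma\big(2+\log(1/\gamma)\big)+2W/\gamma+1.$$
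*The first bound holds for arbitrary wholesale prices. If $1\le W\le T\log T$, then $\gamma=\sqrt{W/(T\log T)}$ makes the second bound $O(\sqrt{TW\log T})$.* (Proof in Appendix C.1.)

**Sketch of Proof:** Apply Lemma 3.1 to $\bar V_t$ and to $V$. The error in the predicted payment is at most $1/\gamma$ times the expected width at the action that the retailer will actually play. His own exploration therefore pays off the supplier's uncertainty.

### 3.2 Stackelberg Regret in General Markets

**Theorem 2. Minimax Rate in General Markets:** *Let $\nu=\beta/(2\beta+m+1)$.*

*(a) On $\mathcal M_{\beta,m}$, for any feature sequence and with only sales observed, Algorithm 1 with the model of Appendix B.1 attains*
$$\max\{R_A,R_A^\circ\}=O(T^{1-\nu/2}\log T),\qquad R_B=O(T^{1-\nu}\log T).$$

*(b) Let $L$ be sufficiently large and the features independent and uniform. Every joint policy has $R_A\ge cT^{1-\nu/2}$ on some market in $\mathcal M_{\beta,m}$. Every policy with $a_t\equiv1/8$ has $R_B\ge cT^{1-\nu}$ on some such market.*

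*(c) The same statements hold on $\mathcal M_\downarrow$ with $\nu=1/3$.*

(Proof in Appendices B.1 and D.1.)

**Sketch of Proof:** For the lower bound, we make the retailer indifferent, at the equilibrium wholesale price, among many retail prices that call for the same order. A hidden revenue increase of $\eta$ at one of them lets the supplier raise her price by order $\sqrt\eta$ without reducing that order. Without the increase, the same move costs her order $\sqrt\eta$.

The retailer thus learns as fast as he could alone, while the supplier's exponent stays above $3/4$ for every $\beta$.

### 3.3 Learning with a Greedy Retailer

In a regular market, $P_\Gamma$ is strictly increasing. Let $A_\Gamma$ be its inverse on $J_\Gamma=P_\Gamma(\mathcal A)$. If the retailer believes that demand is $\Gamma$, the supplier can induce any retail price $x\in J_\Gamma$ by posting $A_\Gamma(x)$. She can therefore do the exploring herself.

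Phase $k$ uses the closed dyadic cells of $\mathcal P$ of length $h_k=2^{-k}|\mathcal P|$. Each cell has $\lceil\beta\rceil$ equally spaced *nodes*. Put
$$e_k=h_k^{\beta-1},\qquad n_k=\lceil8\sigma^2h_k^{-2\beta}\log T\rceil.$$
The constants $k_0$ and $C_*$ are fixed in Appendix C.2.

**Algorithm 2.** In phase $k_0$ all cells are active. For $k=k_0,\dots,K$:

1. Collect $n_k$ fresh demand observations at each node $x$ of each active cell. In phase $k_0$, the retailer charges $x$ directly and orders nothing. In later phases, the supplier posts $A_{\Gamma_{k-1}}(x)$, and the retailer best responds under $\Gamma_{k-1}$.
2. Let $\Gamma_k$ be a curve in the market class that is within $h_j^\beta$ of the sample mean at every node sampled in every phase $j\le k$. Let $\Pi_k$ be its supplier objective.
3. Let $S_k$ be the union of the active cells. Let $\hat a_k$ maximize $\Pi_k$ on $\mathcal A_k=\{a:P_{\Gamma_k}(a)\in S_k\}$.
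4. Call $a\in\mathcal A_k$ a *candidate* if $\Pi_k(a)\ge\Pi_k(\hat a_k)-C_*e_k$. A half of an active cell is active in phase $k+1$ if it contains $P_{\Gamma_k}(a)$ for some candidate $a$.

Afterwards the supplier posts $\hat a_K$, and the retailer best responds under $\Gamma_K$. If a step is infeasible, the firms play fixed actions from then on.

**Theorem 3. Regret in Regular Markets:**

*(a) On $\mathcal R_\beta$, run Algorithm 2 with smoothness $s=\min\{\beta,4\}$ and $h_K\asymp T^{-1/(2s+1)}$. Then*
$$\max\{R_A,R_A^\circ\}=O\big(T^{\frac{s+2}{2s+1}}\log T\big),\qquad R_B=O\big(T^{\frac3{2s+1}}\log T\big).$$

*(b) On $\mathcal C_\beta$, run it with $h_K\asymp T^{-1/(4\beta-6)}$. Then*
$$R_A=O\big(T^{\frac{\beta-1}{2\beta-3}}\log T\big),\qquad R_B=O\big(T^{\frac{\beta-2}{2\beta-3}}\log T\big).$$

(Proof in Appendix C.2.)

**Sketch of Proof:** The profit from inducing a price $x$ depends on $\Gamma'(x)$. To evaluate a good price, the supplier must therefore sample its neighbours, which may be much worse. Lemma B.2 bounds the total cost, because a smooth profit function with many nearly optimal cells must be nearly flat on most of them.

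### 3.4 Lower Bounds in Regular Markets

**Theorem 4. Optimality in Regular Markets:**

*(a) There are intervals $\mathcal A,\mathcal P$ and a constant $\sigma_0>0$ with the following property. For $\sigma\in(0,\sigma_0]$, $\beta\ge2$, sufficiently small $\kappa$ and sufficiently large $L$, every joint policy has*
$$R_A+R_B\ge c\,T^{\max\{\frac{\beta+2}{2\beta+1},\frac23\}}$$
*on some market in $\mathcal R_\beta$.*

*(b) Let $\beta\ge3$, and let $\Gamma_0\in\mathcal C_\beta$ be infinitely differentiable. Suppose it satisfies all defining inequalities strictly, and $J_{\Gamma_0}$ lies in the interior of $\mathcal P$. There are curves $\Gamma_1\in\mathcal C_\beta$, converging to $\Gamma_0$ in $C^2$ as $T\to\infty$, such that every joint policy has*
$$R_A+R_B\ge c\,T^{\frac{\beta-1}{2\beta-3}}$$
*on $\Gamma_0$ or on $\Gamma_1$.*

(Proof in Appendix D.2.)

Part (b) applies to any linear curve $\theta_0-\theta_1p$ with positive coefficients. With $H=\theta_0/\theta_1$, take $\mathcal A=[0.4H,0.6H]$ and $\mathcal P=[0.65H,0.85H]$, with $\sigma,\kappa$ small and $L$ large.

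**Sketch of Proof:** We prescribe the supplier's profit by solving a differential equation for $\Gamma$. A flat profit gives the first exponent in (a), and two equal peaks give the second. In the two-peak case and in (b), we perturb a derivative of demand at an equilibrium price without changing demand there. As with the uninformative prices of [BR12], information then requires regret.

## 4 Conclusion

Two firms that share their data can drive their average gap to the exact Stackelberg equilibrium to zero, without a parametric model and without concavity. In every class considered here, this is polynomially harder than the single-firm problem, and cooperation does not remove the difference.

The results have limits. The smoothness is known. Theorem 3 assumes observed demand with known Gaussian noise, and we make no claim about its running time. As in [LR24], the retailer's optimistic or greedy behaviour is assumed and is not derived from forward-looking incentives. The sharp exponent for additive Gaussian demand without regularity remains open.

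## A Economic Theory

### A.1 Proof of Lemma 3.1

(a) The function $F$ is convex and $-b_F(a)$ is a subgradient, so $F'=-b_F$ almost everywhere. Since $b=0$ is available, both $F(a)$ and $ab_F(a)$ lie in $[0,\sup f]$. Hence $G(x)=F(\ell e^{\gamma x})$ is bounded and Lipschitz, with $G'(\xi)=-\gamma ab_F(a)$ almost surely. Integration by parts against the Laplace density gives $\mathbb E\,G'(\xi)=\mathbb E[\operatorname{sgn}(\xi)G(\xi)]$.

(b) We may assume $\Pi^*>0$. Since $r(p,b)\le b$, we have $\Pi^*\le a^*\le1$. Put $\Lambda=\log(1/\gamma)$ and $\ell=a^*e^{-\gamma\Lambda}$. Because $\mathfrak B$ is nonincreasing, $\Pi(a)\ge\Pi^*e^{-\gamma(\Lambda-\xi)}$ whenever $\xi\le\Lambda$. Therefore
$$\frac{\mathbb E\,\Pi(a)}{\Pi^*}\ge1-\Pr(\xi>\Lambda)-\gamma\,\mathbb E(\Lambda-\xi)^+\ge1-\frac\gamma2-\gamma\Big(\Lambda+\frac12\Big).\qquad\blacksquare$$

### A.2 Best Responses in Regular Markets

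We drop the subscript for the true curve $\Gamma$. Put $p^*=P(a^*)$. For $x\in J$, let $\Delta(x)=\Pi^*-\Pi(A(x))$ be the supplier's loss from inducing $x$.

The function $u_p$ is $(\beta-1)$-Hölder, and $u_{pp}$ and $u_{pa}$ are bounded and bounded away from zero. By the implicit function theorem,
$$c\le P'=-u_{pa}/u_{pp}\le C,\qquad\Pi,\Delta\in\mathcal H(\beta-1,C),$$
uniformly over the class. Direct differentiation gives $b_\Gamma=-u_a$. For $\beta\ge3$ it follows that
$$\Pi'(a)=\Big[b_\Gamma+a\,\partial_ab_\Gamma+a\,u_{pa}^2/u_{pp}\Big](P(a),a).\tag{A.1}$$

**Lemma A.1. Stability:** *Let $\tilde\Gamma\in\mathcal R_\beta$, $f=\tilde\Gamma-\Gamma$ and $x=P_{\tilde\Gamma}(a)$. If $|f(x)|+|f'(x)|\le e$, then*
$$|x-P(a)|\le Ce,\qquad|\Pi_{\tilde\Gamma}(a)-\Pi(a)|\le Ce.$$
*A retailer who best responds to $a$ under $\tilde\Gamma$ loses at most $Ce^2$.*

*Proof.* The first-order condition under $\tilde\Gamma$ gives $u_p(x,a)=-f(x)-(x-a)f'(x)=O(e)$. Strong concavity gives the first bound. The retailer orders $b_\Gamma(x,a)+f(x)$, which gives the second. His price error costs $O(e^2)$ because $u_{pp}$ is bounded. His order is within $e$ of the optimal order at $x$, which costs $O(e^2)$ because $|r_{bb}|\le p_+/\sigma$. ∎

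## B Online Learning Theory

### B.1 Confidence Models and the Upper Bounds in Theorem 2

We combine local polynomial estimates, as in [WCS21], with the sharing of sales data across demand thresholds, as in [ZWL26].

We use Theorem 1 and Lemma 11 of [APS11]. Let the vectors $X_s$ be predictable with $\|X_s\|\le1$, let $\varepsilon_s\in[-1,1]$ be martingale differences, and put $\Sigma_n=I+\sum_{s\le n}X_sX_s^\top$. Then
$$\Big\|\sum_{s\le n}X_s\varepsilon_s\Big\|^2_{\Sigma_n^{-1}}\le\log\det\Sigma_n+2\log\frac1\delta,\qquad\sum_{s\le n}\|X_s\|^2_{\Sigma_{s-1}^{-1}}\le2\log\det\Sigma_n.\tag{B.1}$$
The first inequality holds for all $n$ simultaneously with probability at least $1-\delta$. The second always holds.

**Demand Layers:** For $i=1,\dots,T$, put
$$Y_{t,i}=T\big(\min\{d_t,i/T\}-\min\{d_t,(i-1)/T\}\big)\in[0,1].$$
Sales reveal $Y_{t,i}$ whenever $b_t\ge i/T$. Its mean $Q_i(p,z)$ is an average of the functions $Q(y\mid p,z)$, so $Q_i\in\mathcal H(\beta,L)$. When $bT$ is an integer, $r(p,b)=\frac pT\sum_{i\le bT}Q_i$.

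**Local Regression:** Partition $[0,1]^{m+1}$ into cubes of side $h\asymp T^{-1/(2\beta+m+1)}$. On each cube, let $X(p,z)$ list the monomials of degree below $\beta$ in rescaled coordinates, multiplied by a constant so that $\|X\|\le1$. Taylor's theorem gives $|Q_i-\vartheta^\top X|\le\zeta:=Ch^\beta$ on the cube, for some $\vartheta$ with $\|\vartheta\|\le C$.

Fix a cube and a layer $i$. Consider the $n$ earlier rounds in that cube with $b_s\ge i/T$. Let $\Sigma$ be their regularized Gram matrix, and let $\hat Q_i=X^\top\Sigma^{-1}\sum_sX_sY_{s,i}$. The Taylor errors in these rounds contribute at most
$$\zeta\sum_s|X^\top\Sigma^{-1}X_s|\le\zeta\sqrt n\,\|X\|_{\Sigma^{-1}}.$$
Regularization contributes at most $C\|X\|_{\Sigma^{-1}}$. Apply (B.1) with a union bound over cubes and layers. With probability at least $1-1/T$, at all times and points,
$$|\hat Q_i-Q_i|\le c_i:=\big(C\sqrt{\log T}+\zeta\sqrt n\big)\|X\|_{\Sigma^{-1}}+\zeta.$$

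**The Model:** Let $\mathcal X$ use orders in $\{0,1/T,\dots,1\}$ and a price grid so fine that rounding changes $r$ by at most $1/T$. Restricting the retailer to $\mathcal X$ costs him at most $\iota=2/T$. Let $\bar Q_i$ be $\hat Q_i+c_i$ clipped to $[0,1]$, and set
$$\bar r_t(p,b)=\iota+\frac pT\sum_{i\le bT}\bar Q_i,\qquad w_t(p,b)=\iota+\frac1T\sum_{i\le bT}\min\{1,2c_i\}.$$
On the event above, all rounds are valid.

Layer $i$ contributes to $w_t(p_t,b_t)$ exactly when its regression is updated. By (B.1) and Cauchy–Schwarz, if a cube and layer receive $n$ updates in total, their radii $c_i$ sum to at most $C(\sqrt n+\zeta n)\log T$. Summing over cubes and averaging over layers gives width
$$W=C\big(\sqrt{Th^{-m-1}}+Th^\beta\big)\log T\asymp T^{1-\nu}\log T.$$
Theorem 1 now yields Theorem 2(a).

**Monotone Demand:** On $\mathcal M_\downarrow$, use the prices $0,h,2h,\dots$ with $h\asymp T^{-1/3}$. Treat each price as its own cube, with $X\equiv1$ and $\zeta=0$. Rounding a price down loses at most $h$ in revenue, so take $\iota=h+1/T$. The same argument gives $W\asymp T^{2/3}\log T$. ∎

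### B.2 Two Lemmas on Smooth Functions

**Lemma B.1. Interpolation:** *Let $f\in\mathcal H(\beta,2L)$ satisfy $|f|\le2h^\beta$ at the nodes of a cell of length $h$. Then $|f^{(j)}|\le Ch^{\beta-j}$ on the cell for every integer $0\le j<\beta$.*

*Proof.* The Taylor polynomial of degree $\lceil\beta\rceil-1$ approximates $f^{(j)}$ to within $Ch^{\beta-j}$. In particular it is $O(h^\beta)$ at $\lceil\beta\rceil$ equally spaced points. Rescale the cell to $[0,1]$ and use the equivalence of norms on polynomials of this degree. ∎

**Lemma B.2. Cost of Nearly Optimal Cells:** *Let $2\le\beta\le4$ and $h\le1$. Let $\Delta\ge0$ belong to $\mathcal H(\beta-1,C)$ on a bounded interval $J$. Let $I_1,\dots,I_n$ be nonoverlapping cells of length $h$ whose $h$-neighbourhoods lie in $J$. If each $I_i$ contains a point $x_i$ with $\Delta(x_i)\le Ch^{\beta-1}$, then*
$$\sum_i\max_{I_i}\Delta\le C'h^{\beta-2}.$$

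*Proof.* Order the cells from left to right, and note that $n\le|J|/h$. By nonnegativity, for $|y|\le h$,
$$\Delta(x_i+y)\le2\Delta(x_i)+\big[\Delta(x_i+y)+\Delta(x_i-y)-2\Delta(x_i)\big].$$
If $\beta\le3$, the bracket is $O(h^{\beta-1})$, and the claim follows.

If $\beta>3$, the bracket is at most $M_ih^2$, where $M_i=\max_{|y|\le h}|\Delta''(x_i+y)|$. For $i\le n-4$, the points $x_i,x_{i+2},x_{i+4}$ are at least $h$ apart. The second divided difference of $\Delta$ at these points is therefore $O(h^{\beta-3})$, and so is $\Delta''$ at some point between them. Hölder continuity gives
$$M_i\le C(x_{i+4}-x_i)^{\beta-3}.$$
The gaps $x_{i+4}-x_i$ sum to at most $4|J|$, and the last four $M_i$ are bounded. Jensen's inequality gives $\sum_iM_i\le C+Cn^{4-\beta}\le Ch^{\beta-4}$. Multiplying by $h^2$ finishes the proof. ∎

## C Regret Bounds

### C.1 Proof of Theorem 1

Validity of a round is determined before $\xi_t$ is drawn. In a valid round, for every $a$,
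$$\bar V_t(a)-\omega_t(a)\le r(\bar p_t(a),\bar b_t(a))-a\bar b_t(a)\le V(a)\le\bar V_t(a).\tag{C.1}$$
So the retailer loses at most $\omega_t(a_t)=w_t(p_t,b_t)$.

Write $\mathbb E_\ell$ for expectation over $a=\ell e^{\gamma\xi}$. Lemma 3.1(a), applied to $V$ and $\bar V_t$, together with (C.1), gives
$$\big|\mathbb E_\ell[a\bar b_t(a)]-\mathbb E_\ell\Pi\big|\le\gamma^{-1}\mathbb E_\ell[\bar V_t-V]\le\gamma^{-1}\mathbb E_\ell\,\omega_t.$$
Hence
$$\mathbb E_\ell\Pi\le U_t(\ell)\le\mathbb E_\ell\Pi+2\gamma^{-1}\mathbb E_\ell\,\omega_t.$$
By Lemma 3.1(b) and the choice of $\ell_t$, we have $U_t(\ell_t)\ge\Pi^*-\gamma(2+\log(1/\gamma))$. Thus both $\Pi^*-\mathbb E_{\ell_t}\Pi$ and $\Pi^*-\mathbb E_{\ell_t}[a\bar b_t(a)]$ are at most
$$\gamma\big(2+\log(1/\gamma)\big)+2\gamma^{-1}\mathbb E_{\ell_t}\omega_t.$$

The expected number of invalid rounds is at most one. In such a round the supplier loses at most $1$. The retailer loses at most $4$, because $a_tb_t\le\bar r_t(p_t,b_t)\le3$. Summing over rounds proves the theorem. ∎

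### C.2 Proof of Theorem 3

Since $\mathcal R_\beta\subset\mathcal R_4$ for $\beta>4$, we may assume $\beta\le4$ in part (a). We bound the absolute losses of all phases, plus $T$ further rounds. This also covers the case in which the horizon ends during a phase.

There are $O(T)$ nodes. Each sample mean in phase $k$ is within $h_k^\beta$ of the truth except with probability $2T^{-4}$. Losses per round are bounded, so we may assume that all these events hold. Then $\Gamma$ is feasible in Step 2, and Lemma B.1 gives
$$|(\Gamma_k-\Gamma)^{(i)}|\le Ch_j^{\beta-i}\quad\text{on }S_j,\qquad k_0\le j\le k,\quad 0\le i<\beta.\tag{C.2}$$

**Inducible Prices:** Since $S_{k_0}=\mathcal P$, Lemma A.1 shows that the endpoints of every $J_{\Gamma_k}$ are within $Ce_{k_0}$ of those of $J$. Condition 3, the Lipschitz bound on $\Pi$ and the bound $P'\ge c$ give a constant $c_1>0$ such that
$$\Pi(a)\ge\Pi^*-\kappa/2\quad\Longrightarrow\quad\operatorname{dist}(P(a),\partial J)\ge c_1.\tag{C.3}$$
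The constants in this step and the next do not depend on $k_0$. We choose the constant $k_0$ so large that their error terms, which are all $O(h_{k_0})$, are below $\min\{c_1/4,\kappa/2\}$. In particular $p^*\in J_{\Gamma_k}$.

**The Optimum Stays Active:** Suppose $p^*\in S_k$. By (C.2) and Lemma A.1,
$$|\Pi_k-\Pi|\le C_1e_k\quad\text{on }\mathcal A_k.$$
The price $a_k'=A_{\Gamma_k}(p^*)$ belongs to $\mathcal A_k$, and $|P(a_k')-p^*|\le Ce_k$. Hence $|a_k'-a^*|\le Ce_k$ and $\Pi(a_k')\ge\Pi^*-C_2e_k$. With $C_*=2C_1+C_2$, the price $a_k'$ is a candidate. Thus $p^*\in S_{k+1}$.

Every candidate $a$ satisfies $\Pi_k(a)\ge\Pi_k(a_k')-C_*e_k$, so $\Pi(a)\ge\Pi^*-Ce_k$. Also, $x=P_{\Gamma_k}(a)$ is within $Ce_k$ of $P(a)$. Together with (C.3), this shows that every cell active in phase $k+1$:

- contains a point $x$ with $\Delta(x)\le Ce_{k+1}$;
- lies, with its $h_{k+1}$-neighbourhood, inside $J\cap J_{\Gamma_k}$.

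By induction, every step of the algorithm is feasible.

**Loss per Round:** Phase $k_0$ costs $O(\log T)$. Consider a later round at a node $x\in S_k\subset S_{k-1}$. Lemma A.1 gives $|P(a_t)-x|\le Ce_k$ and $|a_tb_t-\Pi(a_t)|\le Ce_k$. The supplier therefore loses at most $\Delta(x)+Ce_k$ under either definition, and the retailer loses at most $Ce_k^2$. Since $\hat a_K$ is a candidate, the losses after phase $K$ are at most $Ce_K$ and $Ce_K^2$ per round.

**Part (a):** By Lemma B.2, phase $k$ costs the supplier at most $Cn_kh_k^{\beta-2}$. It costs the retailer at most $Cn_kh_k^{-1}e_k^2$. Summing the geometric series, with $h=h_K$,
$$\max\{R_A,R_A^\circ\}\le C\big(h^{-\beta-2}\log T+Th^{\beta-1}\big),\qquad R_B\le C\big(h^{-3}\log T+Th^{2\beta-2}\big).$$
The choice $h\asymp T^{-1/(2\beta+1)}$ gives the claim.

**Part (b):** Now $\Delta(x)\asymp(x-p^*)^2$ and $e_k\le h_k^2$. All active cells therefore lie within $Ch_k$ of $p^*$, so there are $O(1)$ of them. Phase $k$ costs the supplier $O(n_kh_k^2)$ and the retailer $O(n_ke_k^2)$.

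Both $\Pi_K'(a_K')$ and $\Pi'(a^*)=0$ are given by (A.1) at the retail price $p^*$. Their wholesale prices differ by $O(e_K)$, and (C.2) controls the first two derivatives of $\Gamma_K-\Gamma$ at $p^*$. Hence $|\Pi_K'(a_K')|\le Ch^{\beta-2}$. Since $\Pi_K$ is strongly concave and $\Pi_K(\hat a_K)\ge\Pi_K(a_K')$,
$$|\hat a_K-a_K'|\le\frac2\kappa|\Pi_K'(a_K')|\le Ch^{\beta-2}.$$
So $|\hat a_K-a^*|\le Ch^{\beta-2}$ and $\Pi^*-\Pi(\hat a_K)\le Ch^{2\beta-4}$. Altogether,
$$R_A\le C\big(h^{2-2\beta}\log T+Th^{2\beta-4}\big),\qquad R_B\le C\big(h^{-2}\log T+Th^{2\beta-2}\big).$$
Since $\beta\ge3$, the choice $h\asymp T^{-1/(4\beta-6)}$ gives the claim. ∎

## D Lower Bounds

Fix a joint policy, and let $\mathbb P_j$ be the law of the history in market $j$, including the policy's random seed. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ is the expected sum, under $\mathbb P_0$, of the divergences between the demand laws at the prices played. Write $\mathrm{TV}_j$ for the total variation distance between $\mathbb P_0$ and $\mathbb P_j$. Pinsker's inequality gives $\mathrm{TV}_j^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)/2$. Throughout, $c_0>0$ is a sufficiently small constant.

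### D.1 Lower Bounds in Theorem 2

**The Base Market:** Choose a smooth, positive, nonincreasing function $g\le\min\{3,1/p\}$ on $[0,1]$, with $g(p)=1/p$ for $p\ge1/2$. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,1]$. Define
$$Q_0(y\mid p)=\frac{g(p)}4\big(1+\delta\chi(p)(1-2y)\big),\qquad0\le y<1,$$
and $Q_0=0$ for $y\ge1$. For a small constant $\delta\in(0,1/5]$, this is a survival function in $y$ and is nonincreasing in $p$. For $p\ge3/4$, demand is Bernoulli with mean $1/(4p)$.

The best revenue from an order $b$ is $(b+\delta b(1-b))/4$, attained at $p=1/2$. Put $a_0=(1-\delta)/4$. The retailer orders $1$ for $a\le a_0$ and $0$ for $a\ge a_0+\delta/2$. In between,
$$\mathfrak B_0(a)=1-\frac{2(a-a_0)}\delta,\qquad V_0(a)=\frac14-a+\frac{(a-a_0)^2}\delta.$$
Since $a_0\ge\delta$, we have $\Pi_0(a)\le a_0-(a-a_0)$ on this range. In particular $\Pi_0^*=a_0$.

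**Perturbations:** Put
$$M=\lceil T^{1/(2\beta+m+1)}\rceil,\qquad h=1/M,\qquad\eta=c_0h^\beta,\qquad\epsilon=\sqrt{\delta\eta}\le\delta/2.$$
Split $[3/4,1]$ into $M$ equal price bins, and split the feature space into cubes of side $h$. The *core* of a cube is the concentric cube of side $h/2$. Let $\psi$ be smooth, take values in $[0,1]$, have compact support in $(0,1)^{m+1}$, and equal $1$ on $[1/4,3/4]^{m+1}$.

Give each feature cube an independent label. The label is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. For a label $j\ge1$, rescale $\psi$ to the product of bin $j$ and the cube, and add $\eta\psi/p$ to $Q_0(y\mid p)$ for $0\le y<1$. For large $L$, all resulting markets belong to $\mathcal M_{\beta,m}$. For $\beta=1$ and $m=0$, they also belong to $\mathcal M_\downarrow$.

Suppose $z_t$ lies in the core of a cube.

- If its label is $0$, any $a_t>a_0+\epsilon/2$ loses at least $\epsilon/2$.
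- If its label is $j\ge1$, then $V(a)=\max\{V_0(a),\frac14+\eta-a\}$. The order $1$ is optimal for all $a\le a_0+\epsilon$, so $\Pi^*\ge a_0+\epsilon$. Any $a_t\le a_0+\epsilon/2$ loses at least $\epsilon/2$.

**Testing:** Fix a cube and all other labels, and let $\mathbb P_j$ correspond to label $j$. Let $N_j$ count the rounds with features in this cube and price in bin $j$. The Bernoulli means are bounded away from $0$ and $1$, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\eta^2\mathbb E_0N_j$. Since $\sum_j\mathbb E_0N_j\le Th^m$,
$$\frac1M\sum_j\mathrm{TV}_j\le\big(Cc_0^2Th^{2\beta+m+1}\big)^{1/2}\le\frac14.$$
The feature $z_t$ is independent of the past. The same bound therefore holds for the laws of $(a_t,p_t)$ conditional on $z_t$ lying in the core.

The two error probabilities above, with the second averaged over $j$, thus sum to at least $3/4$. Averaged over the labels, the conditional loss is at least $3\epsilon/16$. The cores have total probability $2^{-m}$, so some market has
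$$R_A\ge cT\epsilon\ge c'T^{1-\nu/2}.$$

If $a_t\equiv1/8$, $z_t$ is in the core and the label is $j\ge1$, every retail price outside bin $j$ loses at least $\eta$. Averaged over $j$, such a price has conditional probability at least $1-1/M-1/4\ge1/4$. Hence some market has $R_B\ge cT\eta\ge c'T^{1-\nu}$. ∎

### D.2 Proof of Theorem 4

Write $R=R_A+R_B$. For Gaussian noise,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac1{2\sigma^2}\,\mathbb E_0\sum_t(\Gamma_j-\Gamma_0)^2(p_t).\tag{D.1}$$
In market $\Gamma_0$, the supplier loses $\Delta_0(P_0(a_t))$ in round $t$, and the retailer loses at least $\frac\kappa2(p_t-P_0(a_t))^2$. Consequently, if $\Delta_0\ge c\operatorname{dist}(\cdot,E)^2$ for a set $E$, then
$$\mathbb E_0\sum_t\operatorname{dist}(p_t,E)^2\le C\,R(\Gamma_0).\tag{D.2}$$

**Prescribing the Supplier's Profit:** Regard $u_p(p,a)=0$ as an equation in $a$, with $y=\Gamma(p)$ and $y'=\Gamma'(p)$ as parameters. For $(p,y,y')$ near $(2,1,-1)$ and $\sigma$ near $0$, it has a unique solution $\alpha$ near $1$, which is smooth in all the variables. The supplier's profit from inducing $p$ is
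$$\Psi_\sigma(p,y,y')=\alpha\big(y+\sigma\Phi^{-1}(1-\alpha/p)\big).$$
At $\sigma=0$ this equals $(p+y/y')y$. At $(2,1,-1)$ we thus have $\Psi_0=1$ and $\partial_{y'}\Psi_0=-1$. We work in a neighbourhood where $\partial_{y'}\Psi_\sigma\le-1/2$.

For a smooth function $v$ and small $\tau$, the equation
$$\Psi_\sigma(p,\Gamma_0(p),\Gamma_0'(p))=1-\tau v(p),\qquad\Gamma_0(2)=1,\tag{D.3}$$
can be solved for $\Gamma_0'$ near $-1$. It is therefore an ordinary differential equation with a smooth solution near $p=2$. This solution converges in $C^2$ as $(\sigma,\tau)\to0$.

For $\sigma=\tau=0$, equation (D.3) and its derivative give $\Gamma_0'(2)=-1$ and $\Gamma_0''(2)=1$. Hence $b_{\Gamma_0}=-u_{pp}=u_{pa}=1$ at $(p,a)=(2,1)$, with $P_0(1)=2$ and $P_0'(1)=1$. Fix a small $\rho>0$, and take
$$\mathcal A=[1-\rho,1+\rho],\qquad\mathcal P=[2-2\rho,2+2\rho],\qquad I=[2-\rho/2,2+\rho/2].$$
Then $b_{\Gamma_0}$, $-u_{pp}$ and $u_{pa}$ exceed $1/2$ on $\mathcal P\times\mathcal A$. Moreover, $I$ lies in the interior of $J_{\Gamma_0}$, which lies in the interior of $\mathcal P$.

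Now fix a smooth $v\ge0$ whose zero set in $\mathcal P$ is nonempty and contained in $I$. The properties just listed persist for a fixed small $\tau>0$ and all small $\sigma$. We obtain $\Pi_0^*=1$ and $\Delta_0=\tau v$. Thus $\Gamma_0\in\mathcal R_\beta$ for small $\kappa$ and large $L$.

**Perturbing the Slope:** Let $x_1,\dots,x_N$ be zeros of $v$, with $N\ge2$, such that the intervals $I_j=(x_j-h,x_j+h)\subset I$ are disjoint. Let $\psi$ be smooth with compact support in $(-1,1)$, with $\psi(0)=0$ and $\psi'(0)=1$. Put
$$\Gamma_j(p)=\Gamma_0(p)-\epsilon h\,\psi\big((p-x_j)/h\big).$$
In both cases below, the perturbation has $C^2$ norm and $\beta$-Hölder norm $O(c_0)$. Condition 1 is therefore preserved.

If $P_0(a)\notin I_j$, the first-order condition at $P_0(a)$ is unchanged, so $P_j(a)=P_0(a)$ and $\Pi_j(a)=\Pi_0(a)\le1$. This applies to $a_\pm$, which preserves condition 2. At $x_j$, the value of the curve is unchanged and its slope falls by $\epsilon$. Hence $\Pi_j^*\ge1+\epsilon/2$, and condition 3 is preserved as well.

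So $\Gamma_j\in\mathcal R_\beta$, and in that market every round with $P_0(a_t)\notin I_j$ costs the supplier at least $\epsilon/2$. As the $I_j$ are disjoint,
$$\frac1N\sum_jR_A(\Gamma_j)\ge\frac{\epsilon T}2\Big(1-\frac1N-\frac1N\sum_j\mathrm{TV}_j\Big).\tag{D.4}$$

**Part (a), Flat Profit:** Let $v$ vanish exactly on $I$. Take
$$h=T^{-1/(2\beta+1)},\qquad N\asymp1/h,\qquad\epsilon=c_0h^{\beta-1}.$$
Each price lies in at most one $I_j$. By (D.1), the average divergence is at most $C\epsilon^2h^2T/N\le Cc_0^2$, so the average of $\mathrm{TV}_j$ is at most $1/4$. By (D.4), some $\Gamma_j$ has $R_A\ge cT^{(\beta+2)/(2\beta+1)}$.

**Part (a), Two Peaks:** Take
$$v(p)=\big((p-2)^2-\rho^2/9\big)^2,\qquad E=\{x_1,x_2\}=\{2\pm\rho/3\},\qquad h=\rho/6,\qquad\epsilon=c_0T^{-1/3}.$$
Then $\Delta_0\ge c\operatorname{dist}(\cdot,E)^2$ and $|\Gamma_j-\Gamma_0|\le C\epsilon\operatorname{dist}(\cdot,E)$. By (D.1) and (D.2), each divergence is at most $C\epsilon^2R(\Gamma_0)$.

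Either $R(\Gamma_0)\ge T^{2/3}$, or both $\mathrm{TV}_j$ are at most $1/4$. In the second case, (D.4) gives $R_A(\Gamma_j)\ge cT^{2/3}$ for some $j$. This proves (a).

**Part (b):** Let $a^*$ and $p^*$ be the equilibrium prices of the given curve $\Gamma_0$. Take a smooth, compactly supported $\psi$ with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. Put
$$h=T^{-1/(4\beta-6)},\qquad\Gamma_1(p)=\Gamma_0(p)+c_0h^\beta\psi\big((p-p^*)/h\big).$$
The perturbation tends to zero in $C^2$. Its $C^3$ norm and $\beta$-Hölder norm are $O(c_0)$. By (A.1), $\Pi''(a)$ is a continuous function of $a$, $P(a)$ and the derivatives of $\Gamma$ up to order three at $P(a)$. The strict inequalities therefore give $\Gamma_1\in\mathcal C_\beta$.

We still have $P_1(a^*)=p^*$. In (A.1) at $a^*$, only $u_{pp}$ changes, and it changes by $(p^*-a^*)c_0h^{\beta-2}$. Thus $|\Pi_1'(a^*)|\ge cc_0h^{\beta-2}$. Since $\Pi_1'$ is Lipschitz, the two optimal wholesale prices are at least $cc_0h^{\beta-2}$ apart. Strong concavity then shows that, for every $a$, the supplier's losses in the two markets sum to at least $cc_0^2h^{2\beta-4}$. It follows that
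$$R_A(\Gamma_0)+R_A(\Gamma_1)\ge cc_0^2\,Th^{2\beta-4}(1-\mathrm{TV}_1).$$

Finally, $|\Gamma_1-\Gamma_0|(p)\le Cc_0h^{\beta-1}|p-p^*|$. By (D.1) and (D.2) with $E=\{p^*\}$, the divergence is at most $Cc_0^2h^{2\beta-2}R(\Gamma_0)$. So either $R(\Gamma_0)\ge h^{2-2\beta}$ or $\mathrm{TV}_1\le1/2$. Since
$$h^{2-2\beta}=Th^{2\beta-4}=T^{(\beta-1)/(2\beta-3)},$$
the claimed bound holds in both cases. ∎
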